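# A LOWER BOUND ON THE BOUNCE IN CONTINUOUS FRICTION IMPULSE MODELS FOR RIGID BODIES

Claude

*Autonomous unpublished manuscript*

## Abstract.

Lötstedt's friction impulse model, now known as the convex relaxation of Coulomb's law, depends continuously on the data, but a sliding contact separates at an angle equal to the friction angle $\varphi$. We show that, in the worst case, this bounce cannot be reduced without loss of continuity. Consider any model that keeps the impulse in the friction cone, sometimes in its interior, and lets the contact stick whenever the impulse is in the interior. If the model is continuous in the velocities and the inertia, then it comes arbitrarily close to every pair of impulse and velocity produced by the convex model.

For models obeying Coulomb's law in the tangential direction, the exact trade-off is determined. Let $0\le\psi\le\varphi$ and $t=\tan((\varphi-\psi)/2)$. A bounce angle of at most $\psi$ is compatible with continuity on all systems whose contact matrix has condition number at most $\kappa$ if and only if $\kappa t^2<1$. The least Lipschitz constant that can then be guaranteed in the energy norm is $(1+\kappa t^2)/(1-\kappa t^2)$. Examples with equal, homogeneous bodies are given for every positive friction coefficient.

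## 1. Introduction.

A program for rigid body dynamics needs a rule that gives the velocities after an inelastic collision with dry friction. Such a rule is applied

(i) at each collision in event-driven simulation [11],

(ii) at each step of a time-stepping method [2], [16],

(iii) in robotics, where the step is also differentiated or inverted [5], [17].

One would like the rule to obey Coulomb's law, to keep a contact closed when it carries an impulse, and to depend continuously on the data.

Lötstedt [11, (2.14)] chose the impulses in the friction cones that minimize the kinetic energy after the collision. This is a convex problem, and the new velocity is unique. He observed [11, §4.3] that a sliding contact then opens with a normal velocity equal to the friction coefficient times the slip velocity. He described the effect as a bounce and reported that it caused additional changes of the active constraint set. The same principle underlies the methods of Anitescu [2] and Todorov [17], where the effect is called gliding. Recent methods designed to remove it include Castro, Han and Masterjohn [5] and Song et al. [15]. The subject is reviewed in Beker et al. [4].

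The unmodified law has well-known defects. Painlevé's paradox is surveyed in Stewart [16] and Champneys and Várkonyi [6], and multiple solutions for a single impact are exhibited by Preclik, Eibl and Rüde [13]. Uniqueness results for sufficiently small friction go back to Lötstedt [10] and Pang and Trinkle [12]. The difference between Coulomb's law and the normality rule of plasticity, which the convex model obeys, was explained by Drucker [9]. Flow rules without normality are known to cause non-uniqueness in dynamic plasticity, see Pučik, Brannon and Burghardt [14].

These results concern one prescribed relation between force and velocity. They leave room for a model that inspects the whole system and adds just enough bounce to bridge the jumps. We know of no earlier lower bound for such models. In this paper we prove that for every angle below the friction angle there are systems on which they must exceed it. No convexity, variational principle or bound on the computing time is assumed. We also determine exactly how much can be gained on well-conditioned systems.

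The classes of models are defined in the next section. Three lower bounds are proved in §3. The first makes no assumption on the law of sliding, the second uses only collisions of two equal discs between fixed supports, and the third applies to arbitrary continuous approximations. The exact relation between bounce, sensitivity and conditioning is derived in §4, together with two characterizations of Lötstedt's model. Consequences for simulation are discussed in §5 and extensions in §6.

## 2. The governing equations.

Consider a system with $n$ point contacts in $d=2$ or $3$ space dimensions. As in [11], the velocities before and after the collision satisfy

$$M(\dot q_+-\dot q_-)=F+G\Lambda ,$$

where $M$ is the mass matrix, $F$ is the external impulse, and $\Lambda=(\Lambda_1,\dots,\Lambda_n)$, $\Lambda_i\in\mathbb R^d$, contains the contact impulses. The relative velocities $v=G^T\dot q_+$ at the contacts are

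$$v=b+W\Lambda,\qquad W=G^TM^{-1}G,\qquad b=G^T(\dot q_-+M^{-1}F). \tag{2.1}$$

We assume throughout that $G$ has full column rank, so that the contact matrix $W$ is positive definite. Put $H=W^{-1}$. The Euclidean norm is denoted by $\|\cdot\|$, and $\|v\|_H^2=v^THv$ is twice the least kinetic energy compatible with $v$. In the plane, every symmetric positive definite $2\times2$ matrix is the matrix $W$ of one free body touching a fixed support.

A vector $x$ at a contact has the normal component $x_N$ and the tangential component $x_F$. The unit normal is $e_N$. The friction coefficient is $\mu=\tan\varphi$, $0<\varphi<\pi/2$, and the friction cone is

$$K=\{x\mid \|x_F\|\le\mu x_N\}.$$

A *model* is a map $(b,W)\mapsto\Lambda$. The pairs $(\Lambda_i,v_i)$ that it produces are its *states*. For a fixed system, its *sensitivity* is the Lipschitz constant of $b\mapsto v$ in the norm $\|\cdot\|_H$.

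Lötstedt's model, here called the *convex model*, is

$$\min\ \tfrac12\Lambda^TW\Lambda+\Lambda^Tb,\qquad \Lambda\in K^n. \tag{2.2}$$

It is continuous in $(b,W)$. The solution is characterized by the condition that all its states belong to

$$\Gamma_*=\{(\Lambda,v)\mid \Lambda\in K,\ v^T(\Lambda'-\Lambda)\ge0\ \text{ for all }\Lambda'\in K\}. \tag{2.3}$$

We compare (2.2) with two classes of models. A model is *rigid* if

$$\Lambda_i\in K,\qquad v_i=0\ \text{ whenever }\ \Lambda_i\in\operatorname{int}K, \tag{2.4}$$

and if, for each system with one contact, $\Lambda\in\operatorname{int}K$ for at least one $b$. The last condition excludes rules such as $\Lambda\equiv0$. Nothing is assumed about $v_i$ when $\Lambda_i$ is on the boundary of $K$.

A *Coulomb model with bounce angle at most $\psi$*, $0\le\psi\le\varphi$, is a model whose states satisfy

$$\Lambda\in K,\qquad v_N\ge0, \tag{2.5a}$$
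$$\text{if } v_F\ne0 \text{ then } \Lambda_F=-\mu\Lambda_Nv_F/\|v_F\|, \tag{2.5b}$$
$$\text{if } \Lambda\ne0 \text{ then } v_N\le\tan\psi\,\|v_F\|. \tag{2.5c}$$

The case $\psi=0$ is the usual inelastic Coulomb law. The convex model satisfies (2.5) with $\psi=\varphi$ and equality in (2.5c). Since (2.5c) is an inequality, the bounce at a contact may depend in any way on all the data.

The relations (2.5) imply (2.4) and $\Lambda_i^Tv_i\le0$. Suppose that $b=-W\Lambda^0$, where every $\Lambda_i^0=e_N$. Then

$$\|v\|_H^2=v^T(\Lambda-\Lambda^0)\le0,\qquad\text{so that}\qquad v=0,\quad\Lambda=\Lambda^0. \tag{2.6}$$

Hence Coulomb models are rigid.

In planar problems, let $e_F$ be the unit tangent and define

$$p(\chi)=\cos\chi\,e_N-\sin\chi\,e_F,\qquad u(\chi)=\cos\chi\,e_F+\sin\chi\,e_N .$$

Then $p(\chi)^Tu(\chi')=\sin(\chi'-\chi)$. The vector $p(\varphi)$ is an edge of $K$, and $(p(\varphi),u(\varphi))\in\Gamma_*$. By (2.5),

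$$\text{if }\Lambda_F<0\text{ then } v=r\,u(\chi)\ \text{ for some } r\ge0,\ 0\le\chi\le\psi. \tag{2.7}$$

## 3. Lower bounds on the bounce.

### 3.1 The sticking region.

Coulomb's law may permit both sticking and motion for the same data. The first proposition shows that a continuous model has no such choice.

**Proposition 1.**

(i) Let $Z$ be a connected set of problems $(b,W)$ with $-Hb\in\operatorname{int}K^n$. Let a model satisfy (2.4) and be continuous on $Z$. If $v=0$ at one point of $Z$, then $v=0$ on all of $Z$.

(ii) Let $(\Lambda_i^0,\nu_i)\in\Gamma_*$ for all $i$, and let $b=-W\Lambda^0+s\nu$. Then every $\Lambda\in K^n$ gives

$$\nu^THv\ge s\|\nu\|_H^2. \tag{3.1}$$

**Proof.**

If $v=0$ at a point of $Z$, then $\Lambda=-Hb\in\operatorname{int}K^n$. Conversely, $\Lambda\in\operatorname{int}K^n$ implies $v=0$. The subset of $Z$ where $v=0$ is therefore both closed and open, which proves (i). In (ii) we have $H(v-s\nu)=\Lambda-\Lambda^0$, and $\nu^T(\Lambda-\Lambda^0)\ge0$ by (2.3). ∎

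By continuity, the conclusion $v=0$ extends to limit points of $Z$. Most of the proofs below follow a model to the boundary of the sticking region and then apply (3.1).

### 3.2 Rigid models.

The definitions (2.2)–(2.4) are meaningful for any convex set of admissible impulses, and we state the next result in that generality.

**Proposition 2.**

Let $K\subset\mathbb R^d$, $d\ge2$, be any closed convex set with interior points. Suppose that a rigid model is defined and continuous in $(b,W)$ for all problems with one contact. Then every point of $\Gamma_*$ is a limit of states of the model.

**Proof.**

The problems $(-W\Lambda^0,W)$, with $\Lambda^0\in\operatorname{int}K$ and $W$ positive definite, form a connected set, and $v=0$ for at least one of them. By proposition 1 and continuity,

$$v=0,\quad \Lambda=\Lambda^0\qquad\text{whenever } b=-W\Lambda^0,\ \Lambda^0\in K. \tag{3.2}$$

It remains to approximate $(\Lambda^0,\sigma\nu)\in\Gamma_*$, where $\|\nu\|=1$ and $\sigma>0$.

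Fix $0<\varepsilon<1$ and $R>0$, and let $P=I-\nu\nu^T$. Introduce the cylinder

$$C=\{(y,s)\mid y^T\nu=0,\ \|y\|\le1,\ 0\le s\le2\sigma/\varepsilon\}.$$

For $(y,s)\in C$ define

$$\eta=y+\varepsilon\nu,\qquad H_y=\eta\eta^T/\varepsilon+P,\qquad W=RH_y^{-1},\qquad b=-W\Lambda^0+s\nu .$$

Since $\eta^T\nu=\varepsilon$, the matrix $H_y$ is positive definite and $H_y\nu=\eta$. The velocity $v$ given by the model is continuous on $C$, and (3.1) becomes

$$y^Tv+\varepsilon\,\nu^Tv\ge s\varepsilon . \tag{3.3}$$

Consider the continuous field $\Theta=(\Theta_1,\Theta_2)$ on $C$, where

$$\Theta_1=Pv+\varepsilon\|v\|y,\qquad \Theta_2=\|v\|-\sigma .$$

When $\|y\|=1$, (3.3) gives $y^T\Theta_1\ge0$. When $s=0$, (3.2) gives $\Theta_2<0$. When $s=2\sigma/\varepsilon$, (3.3) and $\|\eta\|<2$ give $\Theta_2>0$.

Let $\Pi$ be the projection on $C$. By Brouwer's theorem, the map $z\mapsto\Pi(z-\Theta(z))$ has a fixed point, and there $-\Theta$ belongs to the outer normal cone of $C$. The three sign conditions force $\Theta=0$.

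At this point $\|v\|=\sigma$ and $Pv=-\varepsilon\sigma y$. Thus $y^Tv\le0$, and (3.3) gives $\nu^Tv\ge0$. It follows that

$$\|v-\sigma\nu\|\le\sqrt2\,\varepsilon\sigma,\qquad \|\Lambda-\Lambda^0\|=\|H_y(v-s\nu)\|/R\le\sigma(1+2/\varepsilon)^2/R .$$

Choose first $\varepsilon$ small and then $R$ large. ∎

**Remark.**

The convex model satisfies the assumptions, and all its states lie in $\Gamma_*$. Let the physical error of a state be measured by any continuous function of $(\Lambda,v)$. Then no model in proposition 2 has a smaller worst-case error than the convex model. For the Coulomb cone, each of them has states with $\Lambda_N$ and $\|v_F\|$ arbitrarily close to $1$ and $v_N$ arbitrarily close to $\mu$.

### 3.3 Coulomb models.

Proposition 2 uses continuity in $W$, extreme mass distributions and arbitrary vectors $b$. For Coulomb models none of these is needed. One system of ordinary bodies suffices, with all contacts approaching before the collision.

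**Proposition 3.**

Let $0\le\psi<\varphi$. There is a planar system of two equal, homogeneous discs between two fixed supports, and a path of data $b$ with $b_{Ni}<0$ at all three contacts, on which no Coulomb model with bounce angle at most $\psi$ is continuous.

**Proof.**

Choose $\max(\psi,\varphi/2)<\rho_1<\rho_2<\varphi$. The discs have unit radius and unit mass, and they touch at the origin. This is contact 0, and the vectors $e_N$, $p$, $u$ refer to its frame. The centers of discs 1 and 2 are $-e_N$ and $e_N$. Disc $k$ touches a fixed support at $A_k$, where

$$A_1=-e_N-p(2\rho_1)=-2\cos\rho_1\,p(\rho_1),\qquad A_2=e_N+p(2\rho_2)=2\cos\rho_2\,p(\rho_2).$$

If $v_1=v_2=0$, then disc $k$ rotates about $A_k$, and its material point at the origin moves along $u(\rho_k)$. Hence

$$v_0=x_1u(\rho_1)+x_2u(\rho_2),$$

and twice the kinetic energy is $c_1x_1^2+c_2x_2^2$, where $c_k=3/(8\cos^2\rho_k)$. In particular, $v=0$ implies that both discs are at rest. The $6\times6$ matrix $G$ is therefore non-singular, and

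$$\|(v_0,0,0)\|_H^2=c_1x_1^2+c_2x_2^2 .$$

For $v_0=u(\chi)$ we have

$$(x_1,x_2)=\big(\sin(\rho_2-\chi),\ \sin(\chi-\rho_1)\big)/\sin(\rho_2-\rho_1).$$

The signs are $(-,+)$ when $\chi=\varphi$, and $(+,-)$ when $0\le\chi\le\psi$. With $\nu=(u(\varphi),0,0)$ it follows that

$$\nu^TH\,(u(\chi),0,0)<0,\qquad 0\le\chi\le\psi. \tag{3.4}$$

For $0\le\beta\le\varphi$, let $\Lambda(\beta)$ consist of $p(\beta)$ at contact 0 and unit normal impulses at the supports. These impulses give the two centers the velocities $p(2\rho_1)-p(\beta)$ and $p(\beta)-p(2\rho_2)$. The normal components of $W\Lambda(\beta)$ are therefore

$$2\cos\beta-\cos2\rho_1-\cos2\rho_2,\qquad 1-\cos(2\rho_1-\beta),\qquad 1-\cos(2\rho_2-\beta).$$

They are positive because $0\le\beta<2\rho_k<\pi$. The path consists of $b=-W\Lambda(\beta)$, $0\le\beta\le\varphi$, followed by $b=-W\Lambda(\varphi)+s\nu$, $0\le s\le s_0$. If $s_0>0$ is small, then all $b_{Ni}$ are negative along the path.

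Suppose that a model is continuous on the path. By (2.6) and proposition 1(i), it gives $v=0$ and $\Lambda=\Lambda(\beta)$ on the first part. For small $s>0$ its impulse is thus close to $\Lambda(\varphi)$. The impulses at the supports are then interior to their cones, so $v_1=v_2=0$, and (2.7) applies to $v_0$. Now (3.4) gives $\nu^THv\le0$, which contradicts (3.1). ∎

### 3.4 Approximate models.

Regularized models satisfy (2.5) only approximately. The next result makes no assumption except continuity, and it relaxes the target law further. A planar state is called *tolerable* if $\Lambda_N\ge0$, $v_N\ge0$, and one of the following holds:

(a) $\Lambda=0$,

(b) $v=0$,

(c) $\Lambda\ne0$, $v\ne0$, $v_N\le\tan\psi\,|v_F|$ and $-\Lambda_F\operatorname{sign}v_F\ge\mu\Lambda_N$.

Every state satisfying (2.5) is tolerable. In addition, arbitrarily large friction impulses are accepted.

**Proposition 4.**

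Let $0\le\psi<\varphi$ and $0<c<1/\sqrt8$. There is a planar system with one contact with the following property. For every continuous $f:\mathbb R^2\to\mathbb R^2$ there is a $b\ne0$ such that

$$\|f(b)-v\|_H>c\,\|b\|_H$$

for all tolerable states $(\Lambda,v)$ satisfying $v=b+W\Lambda$.

**Proof.**

Choose $\psi<\rho<\varphi$. In this proof, subscripts 1 and 2 denote components in the orthonormal basis $u(\rho),p(\rho)$. Let $W=\operatorname{diag}(1,\varepsilon^2)$, with $\varepsilon$ small, and put

$$z=W^{-1/2}b,\qquad x=W^{-1/2}v,\qquad y=W^{1/2}\Lambda .$$

Then $x=z+y$. We determine the tolerable outcomes for $\|z\|=1$.

In case (a) we have $x=z$, and $v_N\ge0$ requires $z_1\ge-\varepsilon\cot\rho$. In case (b) we have $x=0$, and $\Lambda_N\ge0$ requires $z_2\le\varepsilon\tan\rho$.

In case (c) there are angles $\chi\in[0,\psi]$ and $\chi'\in[\varphi,\pi/2]$ such that, depending on the direction of slip,

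$$\left(\frac{v_2}{\|v\|},\frac{\Lambda_1}{\|\Lambda\|}\right)=\big(\sin(\chi-\rho),\ \sin(\rho-\chi')\big)\quad\text{or}\quad\big(\sin(\chi+\rho),\ \sin(\rho+\chi')\big).$$

The two components have the same sign and are bounded away from zero independently of $\varepsilon$. Hence $x_1=O(\varepsilon)x_2$, $y_2=O(\varepsilon)y_1$ and $x_2y_1>0$. Since $x-y=z$, this gives

$$x=(0,z_2)+O(\varepsilon),\qquad y=(-z_1,0)+O(\varepsilon),\qquad z_1z_2\le O(\varepsilon).$$

Suppose that $g(z)=W^{-1/2}f(W^{1/2}z)$ is within the distance $c$ of a tolerable $x$ for every unit vector $z$.

On the quarter circle $z_1\ge1/\sqrt2$, the number $\|g(z)-z\|$ is either at most $c$ or at least $1/\sqrt2-c-O(\varepsilon)$. The second bound exceeds $c$ when $\varepsilon$ is small. At $z=(1,1)/\sqrt2$ only case (a) is possible. By continuity, $\|g(z)-z\|\le c$ on the whole arc.

On the quarter circle $z_2\le-1/\sqrt2$, the same alternative holds for $\|g(z)\|$. At $z=-(1,1)/\sqrt2$ only case (b) is possible, so $\|g(z)\|\le c$ on this arc.

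The arcs meet at $(1,-1)/\sqrt2$. There we obtain $1\le2c$, a contradiction. ∎

**Remark.**

The error is thus at least 35 percent of the incoming velocity in the energy norm, however small $\mu$ and $\varphi-\psi$ are. The proposition is false for $c=1/2$. Indeed, (2.1), (2.5) always has a solution, see §4.1, and $\Lambda^Tv\le0$ is equivalent to $\|v-b/2\|_H\le\|b\|_H/2$.

## 4. The sensitivity to perturbations.

The systems in §3 become ill-conditioned as $\psi\to\varphi$. In this section we determine what can be achieved when the spectral condition number of $W$ is bounded.

### 4.1 The optimal model.

Add to (2.5) the requirement

$$v_N\ge\tan\psi\,\|v_F\|\quad\text{at every contact}. \tag{4.1}$$

This is the familiar flow rule with constant dilatancy angle $\psi$. We show that no model with a variable bounce angle of at most $\psi$ has a better guarantee.

**Proposition 5.**

Let $d=2$ or $3$, $\kappa\ge1$, $0\le\psi\le\varphi$ and $t=\tan((\varphi-\psi)/2)$. When $\kappa t^2<1$, define

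$$L=\frac{1+\kappa t^2}{1-\kappa t^2}. \tag{4.2}$$

(i) Let $\kappa t^2<1$. For any $n$ and any $W$ with condition number at most $\kappa$, the relations (2.1), (2.5), (4.1) have exactly one solution for every $b$. The sensitivity is at most $L$.

(ii) There is a system with one contact and condition number $\kappa$ on which every Coulomb model with bounce angle at most $\psi$ has sensitivity at least $L$ if $\kappa t^2<1$, and is discontinuous in $b$ if $\kappa t^2\ge1$.

**Proof.**

Existence holds for every positive definite $W$, by the fixed point argument of Acary et al. [1]. For $s\in\mathbb R^n$, $s\ge0$, let $\Lambda(s)$ solve (2.2) with $b_i$ replaced by $b_i+(\mu-\tan\psi)s_ie_N$. Put $v=b+W\Lambda(s)$. The optimality conditions give $\Lambda^T(b+W\Lambda)\le0$, so $\Lambda(s)$ is bounded. The continuous, bounded map $s\mapsto(\|v_{Fi}\|)_{i=1}^n$ therefore has a fixed point. There the optimality conditions at each contact read

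$$\Lambda\in K,\qquad v_N\ge\tan\psi\,\|v_F\|,\qquad \Lambda^Tv+(\mu-\tan\psi)\Lambda_N\|v_F\|=0 .$$

These are equivalent to (2.5), (4.1).

Put $\delta=\varphi-\psi$. A vector $\Lambda\in K$ makes an angle of at most $\varphi$ with $e_N$. A vector $v$ satisfying (4.1) makes an angle of at most $\pi/2-\psi$ with $e_N$. Hence

$$\Lambda^Tv\ge-\sin\delta\,\|\Lambda\|\,\|v\|,$$

with equality when $(\Lambda,v)$ also satisfies (2.5). This description of the law by an inequality and its equality case follows the idea of de Saxcé and Feng [8]. For two states it gives

$$(\Lambda-\Lambda')^T(v-v')\le-\sin\delta\,(\|\Lambda\|-\|\Lambda'\|)(\|v\|-\|v'\|)\le\sin\delta\,\|\Lambda-\Lambda'\|\,\|v-v'\| .$$

Let $\Delta b$, $\Delta\Lambda$, $\Delta v$ be the differences between two problems with the same $W$ and their solutions. Summation over the contacts and the Cauchy–Schwarz inequality yield

$$\Delta\Lambda^T\Delta v\le\sin\delta\,\|\Delta\Lambda\|\,\|\Delta v\|. \tag{4.3}$$

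Let $x=W^{-1/2}\Delta v$, $y=W^{1/2}\Delta\Lambda$ and $\alpha=2\arctan(\sqrt\kappa\,t)$, so that $\cos\alpha=1/L$. We claim that

$$x^Ty\le\sin\alpha\,\|x\|\,\|y\|. \tag{4.4}$$

This step is a form of Wielandt's inequality, see Bauer and Householder [3]. We may assume that $x^Ty>0$. By (4.3), the unit vector $a$ along $\Delta\Lambda$ makes an angle of at most $\delta$ with some unit vector $a'$ orthogonal to $\Delta v$. Thus $\|a-a'\|\le t\|a+a'\|$. The vectors $w=W^{1/2}a$ and $w'=W^{1/2}a'$ then satisfy $\|w-w'\|^2\le\kappa t^2\|w+w'\|^2$, whence

$$w^Tw'\ge(\|w\|^2+\|w'\|^2)/(2L)\ge\cos\alpha\,\|w\|\,\|w'\| .$$

So $y$ makes an angle of at most $\alpha$ with $w'$, which is orthogonal to $x$. This proves (4.4). Consequently,

$$\|\Delta b\|_H^2=\|x-y\|^2\ge\|x\|^2+\|y\|^2-2\sin\alpha\,\|x\|\,\|y\|\ge\cos^2\alpha\,\|\Delta v\|_H^2 .$$

This bound also gives uniqueness, and (i) is proved.

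For (ii), first let $d=2$. Put $\rho=(\varphi+\psi)/2$ and $H=\operatorname{diag}(1,\kappa)$ in the basis $u(\rho),p(\rho)$. Suppose that the model is continuous in $b$. Take $\Lambda^0=p(\varphi)$ and $\nu=(1,t)$, which is a positive multiple of $u(\varphi)$, and let $b=-W\Lambda^0+s\nu$.

By (2.6) and proposition 1(i), we have $v=0$ and $\Lambda=\Lambda^0$ when $s=0$. For small $s>0$, (2.7) gives $v=r(1,-\tau)$ with $r\ge0$ and $\tau\ge t$. By (3.1),

$$r(1-\kappa t\tau)=\nu^THv\ge s\|\nu\|_H^2>0 . \tag{4.5}$$

Therefore $\kappa t^2<1$. The angle between $H^{1/2}\nu=(1,\sqrt\kappa\,t)$ and $H^{1/2}v=r(1,-\sqrt\kappa\,\tau)$ is at least $\alpha$. Hence (4.5) implies $\|v\|_H\ge L\|s\nu\|_H$, and the sensitivity is at least $L$.

For $d=3$, take $H=\operatorname{diag}(1,\kappa,1)$ and data $b$ whose third component vanishes. The third components of $v$ and $\Lambda$ are then equal, and their product is non-positive by (2.5b). Both vanish, and the planar argument applies. ∎

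**Remark.**

Solving (4.2) for $\psi$, we find the least bounce angle compatible with sensitivity at most $L\ge1$ on all systems with condition number at most $\kappa$:

$$\psi_{\min}=\max\left\{0,\ \varphi-2\arctan\sqrt{\frac{L-1}{\kappa(L+1)}}\right\}. \tag{4.6}$$

For $\psi=0$ and $\kappa=4$, the value for the tip of a homogeneous rod, the condition $\kappa t^2<1$ reduces to the classical Painlevé bound $\mu<4/3$ [6].

### 4.2 Uniqueness of the convex model.

The lower bounds permit a model to bounce on difficult systems and to follow Coulomb's law exactly on others. This freedom disappears if the model is defined contact by contact.

Let $f(b,W)$ be the impulse that a model assigns to a problem with one contact. The model is *local* if, on every system,

$$\Lambda_i=f\Big(b_i+\sum_{j\ne i}W_{ij}\Lambda_j,\ W_{ii}\Big),\qquad i=1,\dots,n,$$

where $W_{ij}$ are the blocks of $W$. Each contact then treats the other impulses as external ones. The fixed points of a Gauss–Seidel sweep over the contacts have this form.

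**Proposition 6.**

(i) Let a Coulomb model with bounce angle at most $\varphi$ have sensitivity at most $L$, $L\ge1$, on a given system. If $v^*$ is the velocity given by the convex model, then for every $b$

$$\|v-v^*\|_H\le\sqrt{L^2-1}\,\|v^*\|_H .$$

In particular, the two models coincide if $L=1$.

(ii) Let a rigid, local model be defined for all $n$ and all positive definite $W$. If it is continuous in $b$ for each $W$, then it is the convex model.

**Proof.**

Let $\Lambda^*$ solve (2.2). By (2.6) and proposition 1(i), the model in (i) gives zero velocity for the data $-W\Lambda^*=b-v^*$. Hence $\|v\|_H\le L\|v^*\|_H$. The convex set $b+WK^n$ contains $v$, and $v^*$ is its point of least norm. Therefore $\|v-v^*\|_H^2\le\|v\|_H^2-\|v^*\|_H^2$, which proves (i).

For (ii), fix a $d\times d$ matrix $W_0$ and write $f=f(\cdot,W_0)$. By proposition 1(i), $f(-W_0\Lambda')=\Lambda'$ for all $\Lambda'\in K$.

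Suppose that for some $c$ the state $\Lambda=f(c)$, $v=c+W_0\Lambda$ is not in $\Gamma_*$. Then $v^T(\Lambda-\Lambda'')>0$ for some $\Lambda''\in K$. For small $\tau>0$ put

$$y=\tau(\Lambda-\Lambda''),\qquad c'=-W_0(\Lambda-y),\qquad w=c-c'=v-W_0y .$$

Since $\Lambda-y\in K$, we have $f(c)-f(c')=y$. Moreover, $w^Ty>0$ when $\tau$ is small.

Let $W$ have $n$ diagonal blocks $W_0$, and let all its other blocks equal

$$B=\frac{ww^T}{(n-1)\,w^Ty}.$$

For large $n$ the matrix $W_0-B$ is positive definite, and then so is $W$. In the plane, $W$ describes $n$ equal bodies touching a platform that slides in a straight guide.

Define continuous maps $\Phi$ and $S$ of $\mathbb R^{nd}$ into itself by

$$\Phi(z)_i=z_i-B\sum_{j\ne i}f(z_j),\qquad S(b)_i=b_i+B\sum_{j\ne i}\Lambda_j(b,W).$$

Locality gives $\Phi(S(b))=b$. Thus $S$ is injective, and its image is open by invariance of domain. The image is also closed, since it is the fixed point set of $S\circ\Phi$. Hence $S$ is onto and $\Phi$ is injective.

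But every block of $\Phi(c,\dots,c)-\Phi(c',\dots,c')$ equals $w-(n-1)By=0$, although $c\ne c'$. This contradiction shows that all states with one contact lie in $\Gamma_*$. By locality the same holds on every system, and this characterizes (2.2). ∎

### 4.3 Examples.

The first example shows that ill-conditioning can come from the number of bodies alone. Let $\rho=(\varphi+\psi)/2$. Take a homogeneous ellipse of unit mass whose semi-axes satisfy $2a_1a_2/(a_1^2+a_2^2)=\cos\rho$. At the point $(a_1,a_2)/\sqrt2$, the normal makes the angle $\rho$ with the radius, and the squared radius is twice the moment of inertia.

Place $m\ge2$ translates of the ellipse in a row, touching at this point and the opposite one. All bodies are free. The contacts have a common normal $e_N$, and the axis of the row is $p(\rho)$. With $\Lambda_0=\Lambda_m=0$,

$$\Lambda^TW\Lambda=\sum_{j=1}^m\Big(\|\Lambda_{j-1}-\Lambda_j\|^2+2\big(u(\rho)^T(\Lambda_{j-1}+\Lambda_j)\big)^2\Big).$$

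The eigenvalues are $4\sin^2(l\pi/2m)$ along the axis and $4+4\cos^2(l\pi/2m)$ across it, $l=1,\dots,m-1$. Both extremes occur for $l=1$, with the positive eigenvector $(\sin(j\pi/m))_j$. Thus

$$\kappa=1+2\cot^2(\pi/2m).$$

Repeat the proof of proposition 5(ii) with $\Lambda_j^0=p(\varphi)$ and $\nu_j=\sin(j\pi/m)\,(1,t)$. For small $s>0$ we get $v_j=r_j(1,-\tau_j)$ with $r_j\ge0$ and $\tau_j\ge t$. The inequality (3.1) then implies

$$\sum_j\sin(j\pi/m)\,r_j(1-\kappa t\tau_j)>0 .$$

Together with proposition 5(i), this shows that the row admits a continuous Coulomb model with bounce angle at most $\psi$ if and only if $\kappa t^2<1$. In particular, $\psi>\varphi-\pi/m$ is necessary. For $\mu=0.5$, five ellipses with axis ratio about $1.26$ already exclude $\psi=0$.

As a second example, take $\mu=0.8$, the impulse friction coefficient used in [11, §4.4]. The table gives the infimum of $\tan\psi$ that can be guaranteed on all systems with condition number at most $\kappa$, to two decimals.

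| Requirement | $\kappa=4$ | $\kappa=10^2$ | $\kappa=10^4$ |
|---|---|---|---|
| continuity | 0 | 0.51 | 0.77 |
| sensitivity at most 2 | 0.11 | 0.63 | 0.78 |
| sensitivity at most 1 | 0.80 | 0.80 | 0.80 |

## 5. Practical considerations.

In a time-stepping method with step size $h$, the gap divided by $h$ is added to $b_N$. Then $hv_N$ is the linearized gap at the end of the step, and the convex model lets a sliding body glide at the distance $h\mu\|v_F\|$ [2], [7]. Suppose that a step is continuous in the velocities and satisfies (2.5a) and (2.5b). By proposition 3, it cannot guarantee on all systems a gliding distance of at most $h\theta\|v_F\|$ with $\theta<\mu$.

Methods without gliding must therefore give up something else. A solver for the exact law cannot select its solution continuously on all systems. The model in [13] is rigid, has no bounce and has a unique solution for one contact, so by proposition 2 that solution is not continuous in $(b,W)$.

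Models that take the friction bound from earlier steps, as in [11, §4.2] and [5], need not satisfy (2.5b) in the current step. Proposition 4 applies to a single step of such a method with the history fixed. It applies equally to smoothed and learned models, provided that they are continuous.

## 6. Generalizations.

Proposition 2 covers anisotropic, rolling and spinning friction and cohesive contacts whenever the admissible impulses form a closed convex set with interior points.

The proof of proposition 5(i) allows different angles $\varphi_i$ and $\psi_i$ at the contacts, with $\varphi-\psi$ replaced by $\max_i(\varphi_i-\psi_i)$. The relations and the energy norm are unchanged when $v_i$ is multiplied and $\Lambda_i$ is divided by a positive number. Hence $\kappa$ in that part may be minimized over such scalings.

Two questions are not settled here. The first is the best constant in proposition 4, which lies between $1/\sqrt8$ and $1/2$. The second is the least bounce for a given statically indeterminate system, where $W$ is singular and proposition 5(i) does not apply.
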